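# Asymptotic limit of large margin classification for the spiked population model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close a linear classifier can come to the Bayes direction by making its training margins large. The setting is the two-class Gaussian spiked population model with finitely many fixed spikes, one of them along the class mean, in the limit of dimension $N$ and sample size $M$ with $M/N\to\alpha$. We give an explicit threshold $\rho_+$ for the cosine of the angle to the Bayes direction. With probability exponentially close to one, every direction whose cosine exceeds $\rho_+$ by a fixed amount is dominated: another direction, with cosine close to $\rho_+$, has a larger $k$-th smallest margin for every $k$. The threshold therefore bounds the global minimizers of all nonincreasing losses with a ridge penalty, convex or not, even if the loss is chosen after seeing the data. It is attained by a rectified quadratic criterion with one model-dependent constant.

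The threshold lies strictly between the value found by Huang (2017) for the best tuned Support Vector Machine (SVM) and the value reached by a spectral rule. Relative to that rule, large margins cost a factor of less than 2 in sample size when the signal spike is the largest, and the constant 2 is sharp. If an orthogonal spike is larger, the factor is unbounded as the class means approach each other. As that spike grows, $\rho_+$ falls to the SVM value.

**Keywords:** Lower bound, Margin distribution, Non-convex loss, Spiked population model, Support Vector Machine

## 1. Introduction

The Support Vector Machine (Vapnik, 1995) rests on the principle that larger training margins are better. The same principle underlies Distance Weighted Discrimination (Marron et al., 2007) and non-convex methods such as $\psi$-learning (Shen et al., 2003). These methods differ in how they trade one margin against another. They agree that a direction should be discarded if another direction improves all of its ordered margins at once.

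This shared principle has a price in high dimensions. Consider two Gaussian classes with means $\pm v_1$, where $|v_1|=1$. Let the variance be 7 along $v_1$, 61 along one orthogonal direction, and 1 elsewhere. Suppose we want a direction within $45^\circ$ of $v_1$. The difference of the class means needs $M\approx N$ observations, and a spectral rule needs $0.18N$. We show that any method obeying the principle needs at least $0.81N$. Without the orthogonal spike, the best such method needs only $0.22N$.

Our starting point is Huang (2017), who used the replica method to compute the limiting angle of the SVM under the spiked population model. For signal size $\mu$ and unit noise, he found that the best cosine occurs as the tuning parameter tends to zero, where it equals

$$
\rho_c=\sqrt{\frac{\alpha\mu^2}{1+\alpha\mu^2}}. \tag{1}
$$

This is also the limit for the mean difference. It depends neither on the spike along the mean nor on the orthogonal spikes. The first of these carries information about the Bayes direction, as the theory of principal components shows (Paul, 2007). We ask how much of that information a better large margin method could recover.

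For convex losses, the choice of loss has been studied extensively. Mai and Liao (2019) found that a tuned square loss is best among smooth convex losses for Gaussian mixtures. Mignacco et al. (2020) analyzed strong regularization for isotropic mixtures, and Taheri et al. (2021) gave lower bounds over convex losses in generalized linear models.

Without convexity, Vilucchio et al. (2025) proved the replica symmetric formula for a given objective under weak convexity and a stability condition. Montanari and Zhou (2022, 2024) bounded the set of attainable projections of a Gaussian sample. A variational formula for the free energy of the spherical perceptron with a general bounded continuous potential appears in OpenAI (2026); see also Chen and Mourrat (2026). These works do not identify the best angle over all monotone criteria.

A separate literature asks whether better margins imply better prediction (Schapire et al., 1998). Breiman (1999) and Martinez and Gray (2019) reported experiments in which the whole margin distribution improves and the test error does not. Reyzin and Schapire (2006) attributed Breiman's finding to a change in the complexity of the base classifiers.

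Here we prove that this reversal occurs, at equal Euclidean norm, for every direction above a sharp threshold. To our knowledge this is the first exact limit for all monotone margin criteria in this model. It needs no convexity, smoothness, additivity or replica symmetry. The main tool is a comparison inequality for monotone functions of Gaussian projections. The result also shows that orthogonal spikes, which leave (1) unchanged, decide how far (1) can be improved.

Section 2 states the results and Section 3 evaluates the formulas. Section 4 concludes. The proofs are in the Appendix.

## 2. Method

We observe $(x_i,y_i)\in\mathbb R^N\times\{\pm1\}$ for $i=1,\dots,M$.

**Assumption 1** *Given the labels, the $x_i$ are independent with*

$$
x_i\sim N(y_i\mu v_1,\Sigma),\qquad \Sigma=I_N+\sum_{k=1}^K\lambda_kv_kv_k^T ,
$$

*where $v_1,\dots,v_K$ are orthonormal. The numbers $K$, $\mu>0$ and $\lambda_1,\dots,\lambda_K>0$ are fixed, and $M/N\to\alpha\in(0,\infty)$.*

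This is Huang's model with Gaussian noise of unit variance. For noise level $\sigma$, replace $\mu$ by $\mu/\sigma$. The spikes are not ordered. We write $\Lambda=\max_{k\ge2}\lambda_k$, with $\Lambda=0$ if $K=1$.

Let $\theta(w)$ be the angle between $w$ and the Bayes direction $v_1$. Let $U$ be the matrix with rows $y_ix_i^T$, so that $Uw$ is the vector of training margins. Inequalities between vectors are coordinatewise.

We say that $w'$ *dominates $w$ by $\delta$* if

$$
Uw'\ge (Uw)_\pi+\delta\mathbf 1
$$

for some permutation $\pi$ of the observations that preserves the labels. Equivalently, within each class, every ordered margin increases by at least $\delta$. A unit vector is *undominated* if no unit vector dominates it by a positive amount. A criterion that strictly improves when all ordered margins increase can only select undominated directions.

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$. Put

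$$
H(x,y)=\big(E(x+yZ)_+^2\big)^{1/2}.
$$

For $y>0$ we have $H^2=(x^2+y^2)\Phi(x/y)+xy\,\phi(x/y)$. For $0<\rho<1$ define

$$
\alpha_+(\rho)=\max_{0\le\nu\le1}\ \frac{(1-\nu)^2}{1-\rho^2}\,
H\!\left(\frac{\mu}{\rho},\frac{\lambda_1-\Lambda\nu}{\sqrt{1+\lambda_1\rho^2}}\right)^{-2}. \tag{2}
$$

This function increases continuously and strictly from $0$ to $\infty$. Let $\rho_+$ be the solution of $\alpha_+(\rho_+)=\alpha$.

**Proposition 1** *Under Assumption 1, for every $\varepsilon>0$ there are $\delta,c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$. For every unit vector $w$ with $\cos\theta(w)\ge\rho_++\varepsilon$ and every $L\in[1-\delta,1]$, there is a vector $w'$ that dominates $w$ by $\delta$ and satisfies*

$$
|w'|=L,\qquad |\cos\theta(w')-\rho_+|\le\varepsilon/2 .
$$

*In particular, every undominated direction has $\cos\theta<\rho_++\varepsilon$.*

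The event in Proposition 1 does not refer to a loss function, so it controls all losses simultaneously.

**Corollary 1** *On that event, let $\ell_{+1},\ell_{-1}:\mathbb R\to\mathbb R\cup\{\infty\}$ be nonincreasing and let $\mathrm{pen}:[0,\infty)\to\mathbb R$ be strictly increasing. These functions may depend on the data. Every global minimizer of*

$$
\sum_{i=1}^M\ell_{y_i}\big(y_i(x_i^Tw+b)\big)+\mathrm{pen}(|w|) \tag{3}
$$

*with $w\ne0$ and finite objective value has $\cos\theta(w)<\rho_++\varepsilon$. The intercept $b$ may be free or fixed at zero.*

Indeed, otherwise we apply Proposition 1 to $w/|w|$ with $L=1-\delta$, and replacing $w$ by $|w|w'$ lowers (3).

The corollary covers both forms of the SVM, as well as ridge-penalized ramp, $\psi$ and 0–1 losses. For a unit vector with coordinates $\omega_k=v_k^Tw$ and no intercept, the test error is

$$
\Phi\Big(-\mu\omega_1\Big/\sqrt{1+\textstyle\sum_k\lambda_k\omega_k^2}\Big).
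$$

Without an intercept, all these methods therefore have test error at least $\Phi\big(-\mu\rho_+/\sqrt{1+\lambda_1\rho_+^2}\big)-o_P(1)$.

The next result shows that an undominated direction attains the bounds on both the angle and the error.

**Proposition 2** *Under Assumption 1, let $\nu$ attain the maximum in (2) at $\rho_+$. Then $\lambda_1-\Lambda\nu>0$. Put*

$$
\kappa=\frac{\mu(1+\Lambda\nu\rho_+^2)}{\rho_+(\lambda_1-\Lambda\nu)},\qquad
\hat w\in\arg\max_{|w|=1}\sum_{i=1}^M(y_ix_i^Tw+\kappa)_+^2 . \tag{4}
$$

*Then $\hat w$ is undominated. In probability, $v_1^T\hat w\to\rho_+$ and $v_k^T\hat w\to0$ for $k\ge2$.*

Criterion (4) gives the most weight to the observations with the largest margins, which is the reverse of the SVM. It is a shifted form of non-negative principal component analysis, with the sign constraint on the weights of the observations. Montanari and Richard (2016) analyzed the unshifted problem, and we borrow their use of the Sudakov–Fernique inequality.

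To measure the cost of large margins, define

$$
\alpha_c(\rho)=\frac{\rho^2}{\mu^2(1-\rho^2)},\qquad
\alpha_*(\rho)=\frac1{1-\rho^2}\left(\frac{\mu^2}{\rho^2}+\frac{\lambda_1^2}{1+\lambda_1\rho^2}\right)^{-1}.
$$

The first function inverts (1). Let $\rho_*$ solve $\alpha_*(\rho_*)=\alpha$. This is the fixed point equation familiar from Bayesian rank-one matrix estimation (Miolane, 2017), and we claim no novelty for it. We need only that $\rho_*$ can be approached whatever the orthogonal spikes are.

**Proposition 3** *Under Assumption 1, let $\bar x=M^{-1}\sum_iy_ix_i$ and $S=M^{-1}U^TU-\bar x\bar x^T$. For every $\varepsilon>0$ there is a polynomial $p$, depending only on $\alpha,\mu,\lambda_1,\varepsilon$, such that $\cos\theta(p(S)\bar x)\ge\rho_*-\varepsilon$ with probability tending to one.*

**Proposition 4** *For $0<\rho<1$ we have $\alpha_*(\rho)<\alpha_+(\rho)<\alpha_c(\rho)$. Hence $\rho_c<\rho_+<\rho_*$. Moreover, at fixed $\rho$:*

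*(a) If $\Lambda\le\lambda_1$, the maximum in (2) is attained at $\nu=0$, and $\alpha_+<2\alpha_*$. The ratio $\alpha_+/\alpha_*$ tends to 2 as $\mu\to0$.*

*(b) If $\Lambda>\lambda_1$, then $\alpha_+\ge(1-\lambda_1/\Lambda)^2\alpha_c$. The ratio $\alpha_+/\alpha_*$ tends to infinity as $\mu\to0$.*

*Consequently, at fixed $\alpha,\mu,\lambda_1$, we have $\rho_+\to\rho_c$ as $\Lambda\to\infty$.*

Thus (1) can always be improved within the large margin principle, but a strong orthogonal spike makes the possible gain arbitrarily small.

The gap to the spectral rule can be almost a right angle. Take $K=2$ and $\lambda_2=2\lambda_1$. Part (b) and the definition of $\rho_*$ give

$$
\rho_+\le2\sqrt\alpha\,\mu,\qquad \rho_*^2\ge\frac{\alpha\lambda_1^2-1}{\alpha\lambda_1^2+\lambda_1}.
$$

For small $\mu$ and large $\lambda_1$, the data determine $v_1$ almost exactly, yet no undominated direction has an appreciable positive cosine with it.

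We now state the inequality behind Propositions 1 and 2. Put $n=N-K$ and $\|h\|_M=|h|/\sqrt M$. Let $\mathcal V$ be the class of functions $V:\mathbb R^M\to\mathbb R$ that are nondecreasing in every coordinate and 1-Lipschitz for $\|\cdot\|_M$. Let $z\in\mathbb R^M$ and $G\in\mathbb R^{M\times n}$ have independent standard normal entries. For $0\le r\le s$ define

$$
\Psi_V(m,s,r)=E\max_{|u|=1}V\big(m\mathbf 1+\sqrt{s^2-r^2}\,z+rGu\big).
$$

Here $m$ and $s$ are the mean and standard deviation of a test margin, and $r$ is the length available for fitting noise.

**Proposition 5** *Let $M/n\to\alpha\in(0,\infty)$ and $R<\infty$. There is a sequence $\varepsilon_N\to0$ with the following property. Suppose two triples in $\{|m|\le R,\ 0\le r\le s\le R\}$ satisfy*

$$
m'\le m,\qquad r'-r\ge\sqrt\alpha\,H(m-m',s-s'). \tag{5}
$$

*Then $\Psi_V(m',s',r')\ge\Psi_V(m,s,r)-\varepsilon_N$ for every $V\in\mathcal V$.*

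Condition (5) says how much additional overfitting is enough to hide a change in the test margins from every monotone criterion.

As a check, take the triples $(\kappa,0,0)$ and $(0,1,1)$ with $\kappa\ge0$, and $V(h)=-\|(\kappa\mathbf 1-h)_+\|_M$. The proposition says that $Gu\ge\kappa\mathbf 1$ is approximately solvable when $\alpha E(\kappa+Z)_+^2\le1$. This is exactly Gardner's capacity (Gardner, 1988; Shcherbina and Tirozzi, 2003).

## 3. Numerical Results

The numbers in this section are evaluations of the limiting formulas. No simulation is involved.

### 3.1 Effect of an orthogonal spike

Table 1 gives the ratio $M/N$ needed for an angle of $45^\circ$ when $\mu=1$ and $\lambda_1=6$. The column $\Lambda=60$ is the example in the Introduction.

| Rule | $\Lambda\le6$ | $\Lambda=12$ | $\Lambda=24$ | $\Lambda=60$ | $\Lambda=600$ |
|---|---|---|---|---|---|
| Formula (1), $\alpha_c$ | 1 | 1 | 1 | 1 | 1 |
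| Best undominated direction, $\alpha_+$ | 0.22 | 0.31 | 0.58 | 0.81 | 0.98 |
| Spectral rule, $\alpha_*$ | 0.18 | 0.18 | 0.18 | 0.18 | 0.18 |

Table 1: Sample size per dimension needed to reach $45^\circ$.

Only the middle row depends on $\Lambda$. Informally, a margin criterion can exploit the signal spike only by rewarding a wide spread of margins. A strong orthogonal spike supplies that spread at little cost in norm, so the reward must be kept small.

### 3.2 Parameters from real data

For a breast cancer data set, Huang (2017) estimated $\mu=3.80$, $\sigma=2.32$ and $\lambda_1=4.06$, with $\alpha=4.20$. At these values (1) gives $16.6^\circ$ and $\rho_*$ gives $11.3^\circ$. The threshold $\rho_+$ gives $11.6^\circ$ if $\Lambda\le\lambda_1$, and this angle tends to $16.6^\circ$ as $\Lambda\to\infty$. The four parameters used to tune the SVM therefore leave open whether a margin method can recover nearly all of the gap or almost none of it.

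## 4. Conclusion

For the Gaussian spiked population model, (2) is the exact sample size per dimension at which undominated directions reach a given angle. Above the threshold $\rho_+$, every direction has uniformly worse ordered margins than some direction with a larger angle.

The proofs use Gaussian noise and finitely many fixed spikes. Corollary 1 concerns global minimizers and penalties that depend on the Euclidean norm. It makes no claim about local minimizers, early stopping or sparsity penalties. We have not addressed the computation of (4) or the estimation of $\kappa$.

## Appendix: Proofs

### A.1 The threshold, and proof of Proposition 4

**Lemma 1**

*(a) $H$ is convex, positively homogeneous of degree one, even in $y$, and nondecreasing in $x$ and $|y|$. It is strictly increasing in $x$ when $y\neq0$. On $x>0$ it is continuously differentiable, and $H_y$ has the sign of $y$.*

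*(b) If $x>0$ and $y\ne0$, then $\max\{x^2,(x^2+y^2)/2\}<H^2<x^2+y^2$.*

*(c) $J(a,b)=H(\sqrt a,\sqrt b)^2$ is concave and nondecreasing on $[0,\infty)^2$.*

*Proof.* Part (a) follows from the definition and the identity $\partial_yH^2=2yP(x+yZ>0)$.

For (b), use $H(x,y)^2+H(-x,y)^2=x^2+y^2$, together with $0<H(-x,y)<H(x,y)$ and $H(x,y)\ge E(x+yZ)_+>x$.

For (c), $\partial_bJ(1,b)=\Phi(1/\sqrt b)$ is decreasing. Hence $J(a,b)=aJ(1,b/a)$ is the perspective of a concave function. The boundary cases follow by continuity. ∎

For each $\nu<1$, the expression in (2) is strictly increasing in $\rho$, and the maximum is never at $\nu=1$. Thus $\alpha_+$ is continuous and strictly increasing.

Taking $\nu=0$ and using Lemma 1(b) gives $\alpha_+>\alpha_*$. Since $H(x,y)\ge x$, strictly when $y\ne0$, every value of $\nu$ gives less than $\alpha_c$. These bounds also show that $\alpha_+$ runs from $0$ to $\infty$.

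If $\Lambda\le\lambda_1$, then $\lambda_1-\Lambda\nu\ge(1-\nu)\lambda_1$. By monotonicity and homogeneity of $H$, the choice $\nu=0$ is optimal. Lemma 1(b) and $H(0,y)^2=y^2/2$ then give part (a). For part (b), take $\nu=\lambda_1/\Lambda$ and note that

$$
\frac{\alpha_c}{\alpha_*}=1+\frac{\lambda_1^2\rho^2}{\mu^2(1+\lambda_1\rho^2)}.
$$

This proves Proposition 4. ∎

For later use, fix a maximizer $\nu<1$ in (2) at $\rho_+$, and put

$$
\lambda'=\lambda_1-\Lambda\nu,\qquad s_+=\sqrt{1+\lambda_1\rho_+^2},\qquad r_+=\sqrt{1-\rho_+^2}.
$$

The function

$$
\tilde\nu\mapsto\tilde\nu+\sqrt\alpha\,r_+H\big(\mu/\rho_+,(\lambda_1-\Lambda\tilde\nu)/s_+\big)
$$

is at least 1 on $[0,1]$ and equals 1 at $\nu$. Therefore, with $H$ and $H_y$ evaluated at $(\mu/\rho_+,\lambda'/s_+)$,

$$
H=\frac{1-\nu}{\sqrt\alpha\,r_+},\qquad
\frac{\Lambda H_y}{s_+}\le\frac1{\sqrt\alpha\,r_+},\quad\text{with equality if }\nu>0. \tag{6}
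$$

If $\nu>0$, this forces $\Lambda>0$ and $H_y>0$, so $\lambda'>0$. If $\nu=0$, then $\lambda'=\lambda_1>0$.

### A.2 Proof of Proposition 5

We prove an approximate differential inequality for $\Psi_V$ and integrate it along the segment between the two triples.

The maximizer can be unstable under small changes of the data, so the usual leave-one-out argument (as in El Karoui et al., 2013) does not apply to it. We apply that argument to its Ornstein–Uhlenbeck average instead. Such averaging is familiar from work on disorder chaos (Chatterjee, 2014; Eldan, 2020). Steps 2 and 3 are standard interpolation and self-averaging arguments from spin glass theory (Panchenko, 2013).

**Step 0: regularization.** Fix $\eta\in(0,1)$. Put

$$
W_0(h)=\sup_g\Big\{MV(h+g)-\frac{|g|^2}{2\eta}\Big\},\qquad W(h)=EW_0(h+\eta\xi),
$$

where $\xi\sim N(0,I_M)$. Then $W$ is smooth with bounded Hessian, $\nabla W\ge0$, and $|\nabla W|\le\sqrt M$. Also $W(h)+|h|^2/(2\eta)$ is convex, and $|W/M-V|\le2\eta$. Write $\Psi=\Psi_{W/M}$ and $\beta=\sqrt{s^2-r^2}$.

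Translate both triples by the same vector from $\{0\}\times[3\eta,4\eta]\times[\eta,2\eta]$. This preserves (5). Since $\Psi$ is uniformly Lipschitz in $(m,\beta,r)$, its values change by at most $C\sqrt\eta$, with $C$ depending only on $R$ and $\alpha$. The translated segment lies in

$$
D=\{|m|\le R,\ \eta\le r\le s-\eta,\ s\le R+4\},
$$

where $\beta,r\ge\eta$. Below, constants may depend on $\eta$, and all $o(1)$ terms are uniform over $V$ and $D$.

**Step 1: derivatives.** Let

$$
F=\max_{|u|=1}W(m\mathbf 1+\beta z+rGu).
$$

Choose a maximizer $u$ measurably, and let $a$ be the gradient of $W$ at the corresponding point. Then

$$
a\ge0,\qquad |a|\le\sqrt M,\qquad G^Ta=(a\cdot Gu)\,u. \tag{7}
$$

The last relation is the Lagrange condition on the sphere.

As a function of $(m\mathbf 1+\beta z,\,rG)$, $F$ is Lipschitz and hence almost everywhere differentiable. Its gradient at such points is $(a,au^T)$. Define

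$$
X=\frac{z\cdot a}{\beta M},\qquad Y=\frac{a\cdot Gu}{rM}.
$$

Both have bounded moments of every order. By dominated convergence, $\Psi$ is differentiable, with

$$
\Psi_m=M^{-1}E\,\mathbf 1\cdot a,\qquad \Psi_s=s\,EX,\qquad \Psi_r=r\,E(Y-X). \tag{8}
$$

Let $\psi(z,G)$ be smooth, with polynomial growth together with its derivatives. Gaussian integration by parts gives

$$
E\big[a_i(G_{ij}\psi-\partial_{G_{ij}}\psi)\big]
=\frac r\beta\,E\big[a_iu_j(z_i\psi-\partial_{z_i}\psi)\big]. \tag{9}
$$

Indeed, both sides equal $\beta^{-1}E[F\,(z_i-\partial_{z_i})(G_{ij}-\partial_{G_{ij}})\psi]$. No derivative of $a$ or $u$ is needed.

**Step 2: $\Psi_r\ge0$.** For a fixed unit vector $v$, write $h^v=m\mathbf 1+\beta z+rGv$. Then

$$
\operatorname{Cov}(h^v_i,h^{v'}_j)=\delta_{ij}\{s^2-r^2(1-v\cdot v')\}.
$$

Let $T$ be a finite set of unit vectors, let $k>0$, and let $p_v\propto e^{kW(h^v)}$ be probability weights on $T$. Gaussian interpolation at fixed $s$ gives

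$$
\frac{\partial}{\partial(r^2)}\,\frac1kE\log\sum_{v\in T}e^{kW(h^v)}
=\frac k2E\sum_{v,v'\in T}p_vp_{v'}(1-v\cdot v')\,\nabla W(h^v)\cdot\nabla W(h^{v'})\ge0 .
$$

Let $k\to\infty$, and then let $T$ increase to a dense set. It follows that $\Psi$ is nondecreasing in $r$.

**Step 3: self-averaging.** Put $e=\sqrt{\operatorname{Var}X}+\sqrt{\operatorname{Var}Y}$. We claim that

$$
\sup_m\iint_{(m,s,r)\in D}e\;ds\,dr=o(1). \tag{10}
$$

At fixed $m$ and $r$, the function $f(\beta)=F/M+\beta^2|z|^2/(2\eta M)$ is convex. The Gaussian Poincaré inequality gives $\operatorname{Var}f(\beta)\le C/M$. Write $\bar f=Ef$. Comparing $f'$ with its left and right difference quotients gives, for $0<b<\eta/2$,

$$
E|f'(\beta)-\bar f'(\beta)|\le\bar f'(\beta+b)-\bar f'(\beta-b)+\frac{C}{b\sqrt M}.
$$

With $b=M^{-1/4}$, the integral of the right side over the relevant range of $\beta$ is $O(M^{-1/4})$. Since $f'=\beta X+\beta|z|^2/(\eta M)$, the integral of $E|X-EX|$ tends to zero.

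The same argument applies to $Y$. There we fix $m$ and $\beta$, and use the convex function $r\mapsto F/M+r^2\|G\|^2/(2\eta M)$ together with $\operatorname{Var}(\|G\|^2/M)\le C/M$.

The change of variables from $(s,r)$ to $(\beta,r)$ has bounded Jacobian. The inequality $\|\cdot\|_{L^2}\le\|\cdot\|_{L^1}^{1/3}\|\cdot\|_{L^4}^{2/3}$ now gives (10).

**Step 4: averaging the maximizer.** Fix $t\in(0,1)$. Constants may now also depend on $t$. For $\Xi=(z,G)$ and an independent copy $\Xi'$, let

$$
Pf(\Xi)=E_{\Xi'}f\big(t\Xi+\sqrt{1-t^2}\,\Xi'\big).
$$

Let $E_i$ integrate out $z_i$ and the row $G_{i\cdot}$. Let $E^j$ integrate out the column $G_{\cdot j}$. We use three standard facts:

- $P$ is self-adjoint, preserves positivity, and commutes with $E_i$ and $E^j$.
- If $f$ does not depend on a coordinate $\xi$, then $P(\xi f)=t\xi Pf$.
- For bounded vector-valued $f$, the function $Pf$ is smooth with bounded derivatives. Its Hermite expansion gives $E\|\nabla Pf\|_{HS}^2\le(\sup_k kt^{2k})E|f|^2$.

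Define

$$
\bar a=Pa,\quad\bar u=Pu,\quad\tilde a=P\bar a,\quad\tilde u=P\bar u,\quad
A=M^{-1}E|\bar a|^2,\quad q=E|\bar u|^2 .
$$

Then $\bar a\ge0$ and $A,q\le1$. Self-adjointness gives $E\,a\cdot\tilde a=MA$ and $E\,u\cdot\tilde u=q$. The Poincaré inequality, applied to one row or column at a time, gives

$$
\sum_iE|\tilde u-E_i\tilde u|^2\le C,\qquad \sum_jE|\tilde a-E^j\tilde a|^2\le CM. \tag{11}
$$

We write $\mathrm{err}$ for any quantity bounded in absolute value by $Ce+o(1)$.

**Step 5: rows.** Apply (9) with $\psi=E_i\tilde u_j$. Both derivative terms vanish. Summing over $i$ and $j$,

$$
\frac1M\sum_iE[a_i\,G_{i\cdot}\cdot E_i\tilde u]
=\frac r{\beta M}\sum_iE[a_iz_i\,u\cdot E_i\tilde u].
$$

By (7), (11) and Cauchy–Schwarz, replacing $E_i\tilde u$ by $\tilde u$ on the right costs at most $C(E\max_iz_i^2/M)^{1/2}=o(1)$. The right side is therefore

$$
rE[X\,u\cdot\tilde u]+o(1)=rq\,EX+\mathrm{err}.
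$$

Put $\zeta_i=\beta z_i+rG_{i\cdot}\cdot E_i\bar u$ and $s_q^2=\beta^2+r^2q$. Since $P\zeta_i=t(\beta z_i+rG_{i\cdot}\cdot E_i\tilde u)$, we obtain

$$
M^{-1}E\,\bar a\cdot\zeta=t\,s_q^2\,EX+\mathrm{err}.
$$

Let $x=m-m'\ge0$ and $y=s-s'$ be the differences between the two endpoints. At any point of $D$, (8) gives

$$
x\Psi_m+y\Psi_s=M^{-1}E\,\bar a\cdot\Big(x\mathbf 1+\frac{ys}{ts_q^2}\zeta\Big)+\mathrm{err}.
$$

Because $\bar a\ge0$, we can bound the vector in parentheses by its positive part.

Given the other rows of $(z,G)$, the variable $\zeta_i$ is centered normal with variance $\beta^2+r^2|E_i\bar u|^2$. This variance has mean at most $s_q^2$. Cauchy–Schwarz, followed by Jensen's inequality with Lemma 1(c), yields

$$
x\Psi_m+y\Psi_s\le\sqrt A\;H\Big(x,\frac{ys}{ts_q}\Big)+\mathrm{err}. \tag{12}
$$

This use of Lemma 1(c) requires $x\ge0$.

**Step 6: columns.** Apply (9) with $\psi_j=G_{\cdot j}\cdot E^j\tilde a$, and sum over $i$ and $j$. Write $\psi=(\psi_j)_{j\le n}$. Using (7), we get

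$$
rM\,E[(Y-X)\,u\cdot\psi]
=\sum_jE\,a\cdot E^j\tilde a-\frac r\beta\,E\sum_{i,j}a_iu_j\,\partial_{z_i}\psi_j .
$$

By (11), the first term on the right is $nMA+O(M\sqrt n)$. The second is $O(M\sqrt n)$, because

$$
E\|\nabla_z\psi\|_{HS}^2=\sum_jE\|\nabla_zE^j\tilde a\|_{HS}^2\le CnM .
$$

Also $E|\psi|^2\le nM$. Dividing by $nM$ and using (8), we find

$$
A=n^{-1}\Psi_r\,E[u\cdot\psi]+\mathrm{err}.
$$

Now $\psi=t^{-1}P\bar\psi$, where $\bar\psi_j=G_{\cdot j}\cdot E^j\bar a$ and $E|\bar\psi|^2\le nMA$. Hence

$$
E[u\cdot\psi]=t^{-1}E[\bar u\cdot\bar\psi]\le t^{-1}\sqrt{qnMA}.
$$

Since $\Psi_r\ge0$, it follows that $A\le t^{-1}\sqrt{\alpha qA}\,\Psi_r+\mathrm{err}$. Therefore

$$
\sqrt A\le t^{-1}\sqrt{\alpha q}\;\Psi_r+|\mathrm{err}|^{1/2}. \tag{13}
$$

**Step 7: integration.** We have $qs^2\le s_q^2$. By Lemma 1(a),

$$
\sqrt q\,H\big(x,ys/(ts_q)\big)\le t^{-1}H(x,y).
$$

Combining this with (12) and (13) gives, throughout $D$,

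$$
x\Psi_m+y\Psi_s\le t^{-2}\sqrt\alpha\,H(x,y)\,\Psi_r+C\sqrt e+o(1).
$$

Along the segment from the first triple to the second, the derivative of $\Psi$ is $-x\Psi_m-y\Psi_s+(r'-r)\Psi_r$. By (5) and Step 2, this is at least

$$
-C_\eta(t^{-2}-1)-C\sqrt e-o(1),
$$

where $C_\eta$ does not depend on $t$.

Integrate along the segment and average over the translations in Step 0. The term in $\sqrt e$ tends to zero by (10). Thus, uniformly over $V$ and the triples,

$$
\Psi_V(m,s,r)-\Psi_V(m',s',r')\le C_{R,\alpha}\sqrt\eta+C_\eta(t^{-2}-1)+o(1).
$$

Let $N\to\infty$, then $t\to1$, and then $\eta\to0$. ∎

### A.3 Proof of Proposition 1

We condition on the labels. The rows of $U$ are then independent $N(\mu v_1,\Sigma)$, whatever the labels are.

Proposition 5 will give domination up to a small mean square error. The following lemma removes that error and adjusts the length.

**Lemma 2** *There are $C_0,c_0,c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$, we have $\|U\|\le C_0\sqrt M$ and the following statements hold for all $\delta>0$.*

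*(a) If $\|b\|_M\le c_0\delta$, there is $d$ with $Ud\ge b-\delta\mathbf 1$ and $|d|\le C_0\|b\|_M$.*

*(b) Every subspace of dimension at least $N-2$ contains a vector $d$ with $|d|=c_0\delta$ and $\|Ud\|_\infty\le\delta$.*

*Proof.* The bound on $\|U\|$ is standard.

(a) Let $G$ be the standard Gaussian block of $U$ orthogonal to the spikes. Put $T=\{a:|a|=1,\ \|a\|_1\le c_0\sqrt M\}$. Gordon's (1988) inequality states that

$$
E\min_{a\in T}|G^Ta|\ge E|g'|-E\max_{a\in T}g\cdot a,
$$

for standard normal $g'\in\mathbb R^n$ and $g\in\mathbb R^M$. For any $k>0$, the last expectation is at most

$$
\sqrt M\big\{(E(|Z|-k)_+^2)^{1/2}+kc_0\big\}.
$$

Choose $k$ large and then $c_0$ small. Gaussian concentration gives $|U^Ta|\ge|G^Ta|\ge\sqrt n/2$ on $T$, with the required probability.

Put $R=2|b|/\sqrt n$, which is at most $C_0\|b\|_M$ if $C_0$ is large enough. Let $a\ge0$ be a unit vector. If $a\in T$, then $a\cdot b\le R|U^Ta|$. Otherwise $a\cdot b\le c_0\delta\sqrt M\le\delta\|a\|_1$. In both cases,

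$$
a\cdot(b-\delta\mathbf 1)\le R|U^Ta|.
$$

By the separation theorem, $b-\delta\mathbf 1$ belongs to the closed convex set $\{Ud-p:|d|\le R,\ p\ge0\}$.

(b) Consider the polyhedron $\{d:\|Ud\|_\infty\le\delta\}$ inside the subspace. If it is unbounded, the claim is immediate. Otherwise it has a vertex, at which at least $N-2$ coordinates of $Ud$ equal $\pm\delta$. That vertex has length at least $\delta\sqrt{N-2}/(C_0\sqrt M)$. Decrease $c_0$ if necessary and rescale. ∎

For $\omega\in\mathbb R^K$ with $|\omega|\le1$, let $\mathcal S(\omega)$ be the set of unit vectors $w$ with $v_k^Tw=\omega_k$ for all $k$. Put

$$
m(\omega)=\mu\omega_1,\qquad s(\omega)^2=1+\sum_k\lambda_k\omega_k^2,\qquad r(\omega)^2=1-|\omega|^2 .
$$

Splitting $U$ along the spikes and their orthogonal complement gives

$$
E\max_{w\in\mathcal S(\omega)}V(Uw)=\Psi_V\big(m(\omega),s(\omega),r(\omega)\big). \tag{14}
$$

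For $V\in\mathcal V$, this maximum is $(\|\Sigma\|/M)^{1/2}$-Lipschitz in the underlying standard normal variables. It therefore deviates from its mean by more than $\eta$ with probability at most $2e^{-c\eta^2M}$.

We may assume $\rho_++\varepsilon\le1$. Let $\Omega=\{|\omega|\le1,\ \omega_1\ge\rho_++\varepsilon\}$.

**Step 1: a better slice.** Given $\omega\in\Omega$, let its first coordinate $\rho$ decrease from $\omega_1$ to $\rho_+$. If $\nu>0$, simultaneously increase the square of one coordinate $k\ge2$ with $\lambda_k=\Lambda$ by $\nu(\omega_1^2-\rho^2)$. Call the endpoint $\omega'$. Along this path,

$$
m_\rho=\mu\rho,\qquad s_\rho^2=s(\omega)^2-\lambda'(\omega_1^2-\rho^2),\qquad r_\rho^2=r(\omega)^2+(1-\nu)(\omega_1^2-\rho^2).
$$

We have $s_\rho\ge s_+$ and $r_\rho\le\sqrt{1-\rho^2}$. Lemma 1(a) and (6) give

$$
\sqrt\alpha\,H\Big(\frac{dm_\rho}{d\rho},\frac{ds_\rho}{d\rho}\Big)
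=\rho\sqrt\alpha\,H\Big(\frac\mu\rho,\frac{\lambda'}{s_\rho}\Big)\le\frac{(1-\nu)\rho}{r_+},
\qquad
-\frac{dr_\rho}{d\rho}\ge\frac{(1-\nu)\rho}{\sqrt{1-\rho^2}} .
$$

Let $(m,s,r)$ and $(m',s',r')$ be the triples of $\omega$ and $\omega'$. Since $H$ is convex and homogeneous, integration yields

$$
r'-r-\sqrt\alpha\,H(m-m',s-s')\ge(1-\nu)\int_{\rho_+}^{\rho_++\varepsilon}\Big(\frac\rho{\sqrt{1-\rho^2}}-\frac\rho{r_+}\Big)d\rho>0 .
$$

This gap is uniform over $\Omega$. Hence there is $\delta_0\in(0,1)$ such that (5) still holds with $(m',s',r')$ replaced by $(L_0m'-3\delta_0,\,L_0s',\,L_0r')$, for all $\omega\in\Omega$ and $L_0\in[1-\delta_0,1]$.

Set

$$
\delta=\min\{\delta_0/2,\ c_0^2\delta_0^2/6,\ \varepsilon/16\},\qquad L_0=1-2\delta .
$$

Choose $\eta>0$ with $(C_0+4)\eta\le\min\{c_0\delta_0,\ \delta/C_0\}$.

**Step 2: all margin profiles at once.** Let $\mathcal G$ be the set of $g\in(\eta\mathbb Z)^M$ with $\|g\|_\infty\le C_0\sqrt M+\eta$. For $g\in\mathcal G$ define

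$$
V_g(h)=-\min_\pi\|(g_\pi-h)_+\|_M ,
$$

where $\pi$ ranges over the permutations that preserve labels. Then $V_g\in\mathcal V$.

The function $V_g$ depends only on how often each value occurs in each class. There are therefore at most $(M+1)^{O(\sqrt M)}=e^{o(M)}$ distinct functions $V_g$.

Choose a finite set $\Omega_\eta\subset\Omega$, independent of $N$, such that every unit vector with spike coordinates in $\Omega$ is within $\eta$ of some $\mathcal S(\omega)$ with $\omega\in\Omega_\eta$. Combine Proposition 5, Step 1, (14) and its rescaled version, and a union bound. With probability at least $1-e^{-cN}$,

$$
\max_{w\in\mathcal S(\omega')}V_g(L_0Uw-3\delta_0\mathbf 1)\ge\max_{w\in\mathcal S(\omega)}V_g(Uw)-3\eta \tag{15}
$$

for all $g\in\mathcal G$ and $\omega\in\Omega_\eta$. We work on this event and that of Lemma 2.

**Step 3: exact domination.** Let $w$ be a unit vector with $\cos\theta(w)\ge\rho_++\varepsilon$. Round $h=Uw$ down to $g\in\mathcal G$, so that $V_g(h)=0$. For a suitable $\omega\in\Omega_\eta$, the right side of (15) is at least $-(C_0+3)\eta$. Hence there are $w_0\in\mathcal S(\omega')$ and $\pi$ such that

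$$
b=(h_\pi+3\delta_0\mathbf 1-L_0Uw_0)_+\quad\text{satisfies}\quad\|b\|_M\le(C_0+4)\eta .
$$

Lemma 2(a), applied with $\delta_0$, gives $d$ with $|d|\le\delta$ and $Ud\ge b-\delta_0\mathbf 1$. The vector $w_1=L_0w_0+d$ then satisfies

$$
Uw_1\ge h_\pi+2\delta_0\mathbf 1,\qquad 1-3\delta\le|w_1|\le1-\delta,\qquad |v_1^Tw_1-\rho_+|\le3\delta .
$$

By Lemma 2(b), there is $d'$ orthogonal to $v_1$ and $w_1$ with $|d'|=c_0\delta_0$ and $\|Ud'\|_\infty\le\delta_0$. We have

$$
|w_1+d'|^2\ge1-6\delta+c_0^2\delta_0^2\ge1 .
$$

So for each $L\in[1-\delta,1]$, some $w'=w_1+\tau d'$ with $0\le\tau\le1$ has length $L$. This vector satisfies $Uw'\ge h_\pi+\delta_0\mathbf 1$, and

$$
|\cos\theta(w')-\rho_+|\le\frac{4\delta}{1-\delta}\le\frac\varepsilon2 .\qquad∎
$$

### A.4 Proof of Proposition 2

We showed $\lambda'>0$ after (6), so $\kappa>0$. Comparing $w$ with $-w$ shows that the maximum in (4) is positive. Domination by a positive amount would strictly increase it, so $\hat w$ is undominated.

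The vector $\hat w$ maximizes $V(Uw)$, where $V(h)=\|(h+\kappa\mathbf 1)_+\|_M$ belongs to $\mathcal V$. Define

$$
Q(\omega)=H\big(\kappa+m(\omega),s(\omega)\big)+\frac{r(\omega)}{\sqrt\alpha},\qquad \omega^+=(\rho_+,0,\dots,0).
$$

**Upper bound on each slice.** We have

$$
\sqrt M\,V(h)=\max\{a\cdot(h+\kappa\mathbf 1):a\ge0,\ |a|\le1\}.
$$

For such $a,a'$ and unit vectors $u,u'$,

$$
\|au^T-a'u'^T\|_{HS}^2=|a-a'|^2+(a\cdot a')|u-u'|^2\le|a-a'|^2+|u-u'|^2 .
$$

The Sudakov–Fernique inequality says that, for Gaussian processes with equal means, larger increment variances give a larger expected maximum. Conditionally on $z$, we may therefore replace $a^TGu$ by $a\cdot g+u\cdot g'$, with independent standard normal vectors $g,g'$. Jensen's inequality then gives

$$
\Psi_V(m,s,r)\le H(\kappa+m,s)+r\sqrt{n/M}.
$$

Thus (14) is at most $Q(\omega)+o(1)$.

**Lower bound at $\omega^+$.** Let $(m,s,r)$ be the triple of $\omega^+$, and put $k=r/(\sqrt\alpha\,H(\kappa+m,s))$. The passage from $(m+k(\kappa+m),\,(1+k)s,\,0)$ to $(m,s,r)$ satisfies (5). At the first triple, the law of large numbers gives

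$$
\Psi_V\to(1+k)H(\kappa+m,s)=Q(\omega^+).
$$

By Proposition 5, (14) at $\omega^+$ is at least $Q(\omega^+)-o(1)$.

**The maximizer of $Q$.** Changing a negative $\omega_1$ to $|\omega_1|$ strictly increases $Q$, so assume $\omega_1\ge0$. In the variables $t_k=\omega_k^2$,

$$
Q=J\Big((\kappa+\mu\sqrt{t_1})^2,\ 1+\sum_k\lambda_kt_k\Big)^{1/2}+\alpha^{-1/2}\Big(1-\sum_kt_k\Big)^{1/2}.
$$

The function $(\kappa+\mu\sqrt{t_1})^2$ is strictly concave. By Lemma 1(c), both terms of $Q$ are concave in $t$.

The choice of $\kappa$ gives

$$
(\kappa+\mu\rho_+,\ s_+)=\frac{s_+^2}{\lambda'}\Big(\frac\mu{\rho_+},\frac{\lambda'}{s_+}\Big).
$$

So the gradient of $H$ here is the same as at the point used in (6). Euler's identity and (6) give, at $t^+=(\rho_+^2,0,\dots,0)$,

$$
2\,\partial_{t_1}Q=\frac{\mu H_x}{\rho_+}+\frac{\lambda_1H_y}{s_+}-\frac1{\sqrt\alpha\,r_+}
=\nu\Big(\frac{\Lambda H_y}{s_+}-\frac1{\sqrt\alpha\,r_+}\Big)=0,
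$$

$$
2\,\partial_{t_k}Q=\frac{\lambda_kH_y}{s_+}-\frac1{\sqrt\alpha\,r_+}\le0\qquad(k\ge2).
$$

Hence $t^+$ is a maximizer.

Consider the segment from $t^+$ to any other point. If $t_1$ varies along it, the first term of $Q$ is strictly concave there. Otherwise $\sum_kt_k$ varies, and the second term is strictly concave. The maximizer is therefore unique.

Outside any neighborhood of $\omega^+$, the continuous function $Q$ is below $Q(\omega^+)$ by a fixed amount. Cover that region by finitely many slices, as in Step 2 of Section A.3. The upper and lower bounds above, concentration in (14), and $\|U\|\le C_0\sqrt M$ show that the spike coordinates of $\hat w$ lie in the neighborhood with probability tending to one. ∎

### A.5 Proof of Proposition 3

Put $\gamma=1/\alpha$ and $\lambda=\lambda_1$. The vector $\bar x\sim N(\mu v_1,\Sigma/M)$ is independent of $S$. We may write $S=B^TB/M$, where $B$ has $M-1$ independent $N(0,\Sigma)$ rows.

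We use the Marchenko–Pastur (1967) theorem, which is unaffected by finitely many spikes. The spectral distribution of $S$ converges to a law $F_0$. For nonreal $\zeta$, the quantity $M^{-1}\operatorname{tr}(BB^T/M-\zeta)^{-1}$ converges to a limit $\vartheta$ satisfying

$$
\zeta=-\frac1\vartheta+\frac\gamma{1+\vartheta},\qquad \int\frac{dF_0(x)}{\zeta-x}=\frac1{\zeta(1+\vartheta)} .
$$

Let $\xi=Bv_1\sim N(0,(1+\lambda)I)$, and let $B_1$ be the independent block of $B$ orthogonal to $v_1$. The Schur complement formula gives

$$
v_1^T(\zeta-S)^{-1}v_1=\frac1{\zeta\{1+M^{-1}\xi^T(B_1B_1^T/M-\zeta)^{-1}\xi\}}\ \longrightarrow\ \frac1{\zeta\{1+(1+\lambda)\vartheta\}}
$$

in probability. So the spectral measure of $S$ at $v_1$ converges to a law $F_1$ with this transform.

Substitute $\vartheta=-1/(1+b)$. Then $\zeta=(1+b)(b+\gamma)/b$, and for $f(x)=1/(\zeta-x)$,

$$
\int f\,dF_0=\frac1{b+\gamma},\qquad \int f\,dF_1=\frac b{(b+\gamma)(b-\lambda)}. \tag{16}
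$$

These identities hold for large $b$ and continue analytically to all $b>\max\{\lambda,\sqrt\gamma\}$. For such $b$, the point $\zeta$ lies to the right of both supports.

Since $\|S\|$ is bounded in probability and $\bar x$ is independent of $S$, every nonzero polynomial $p$ satisfies

$$
\cos\theta(p(S)\bar x)\ \longrightarrow\ \frac{\mu\int p\,dF_1}{\big(\mu^2\int p^2dF_1+\gamma\int p^2dF_0\big)^{1/2}}
$$

in probability. Let $p$ approximate $f$ uniformly on the two supports. The integrals of $f^2$ follow by differentiating (16), using $d\zeta/db=1-\gamma/b^2$. For $f$ itself the displayed ratio is positive, and its square is

$$
\frac{\mu^2(b^2-\gamma)}{\mu^2(b^2+\gamma\lambda)+\gamma(b-\lambda)^2}. \tag{17}
$$

Choose

$$
b=\lambda+\frac{\mu^2(1+\lambda\rho_*^2)}{\lambda\rho_*^2}.
$$

The equation for $\rho_*$ becomes $\gamma=(1-\rho_*^2)\lambda b/(1+\lambda\rho_*^2)$. Hence $b>\max\{\lambda,\sqrt\gamma\}$, and substitution shows that (17) equals $\rho_*^2$. ∎

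## References

L. Breiman. Prediction games and arcing algorithms. *Neural Computation*, 11:1493–1517, 1999.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

H.-B. Chen and J.-C. Mourrat. On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870, 2026.

N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110:14557–14562, 2013.

R. Eldan. A simple approach to chaos for p-spin models. *Journal of Statistical Physics*, 181, 2020.

E. Gardner. The space of interactions in neural network models. *Journal of Physics A*, 21:257–270, 1988.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 1988.

H. Huang. Asymptotic behavior of Support Vector Machine for spiked population model. *Journal of Machine Learning Research*, 18, 2017.

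X. Mai and Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742, 2019.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1:457–483, 1967.

J. S. Marron, M. Todd, and J. Ahn. Distance-weighted discrimination. *Journal of the American Statistical Association*, 102:1267–1271, 2007.

W. Martinez and J. B. Gray. On the insufficiency of the large margins theory in explaining the performance of ensemble methods. arXiv:1906.04063, 2019.

F. Mignacco, F. Krzakala, Y. M. Lu, P. Urbani, and L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. In *ICML*, 2020.

L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.

A. Montanari and E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory*, 62:1458–1484, 2016.

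A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. Preprint, 2022.

A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.

D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.

D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17:1617–1642, 2007.

L. Reyzin and R. E. Schapire. How boosting the margin can also boost classifier complexity. In *ICML*, 2006.

R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686, 1998.

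M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. *Communications in Mathematical Physics*, 234:383–422, 2003.

X. Shen, G. C. Tseng, X. Zhang, and W. H. Wong. On $\psi$-learning. *Journal of the American Statistical Association*, 98:724–734, 2003.

H. Taheri, R. Pedarsani, and C. Thrampoulidis. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. In *AISTATS*, 2021.

V. N. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.

M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.
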